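# Spectral reconstruction of partially observed Gaussian functional data has a sharp universal rate limit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ridge and principal component methods reconstruct the missing parts of curves with an error that converges to the optimal one. We determine how fast this convergence can be. Consider any continuous Gaussian process, complete training curves, and an increasing family of observation sets along which the optimal error is continuous and not constant. Let $r_n$ be nonincreasing and square summable, for example $r_n=n^{-1/2-\varepsilon}$. We prove that the excess mean squared error is not $O_P(r_n)$, except on a subfamily that carries none of the decrease of the optimal error. Nothing is assumed about eigenvalues or smoothness, and the tuning may depend on the data and on the true distribution. A construction shows that square summability is the exact threshold. The limit belongs to the methods and not to the problem. For nondegenerate Gaussian processes whose covariance is smooth apart from power-type singularities on the diagonal, ridge regularization on a graded mesh attains $n^{-1+\varepsilon}$, even from noise-free fragments that only cover all pairs of short intervals.

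**Key words and phrases:** Functional data; lower bound; partial observation; principal components; reconstruction; ridge regularization.

## 1 Introduction

Let $X$ be a random function on a compact interval $\mathcal I$ with continuous paths, mean zero and continuous covariance function $\rho$. A new realization is seen only on a set $O$, which is a finite union of nondegenerate compact intervals. Its values on $M=\mathcal I\setminus O$ are to be reconstructed with the help of $n$ independent training curves. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for Hilbert space inner products and norms, and $\|\cdot\|_\infty$ for the operator norm. The positive constants $c,C$ may change from line to line.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of the covariance operator $\mathscr R_{OO}$ of $X_O$, with eigenfunctions $\varphi_j$ and standardized scores $e_j=\lambda_j^{-1/2}\langle X_O,\varphi_j\rangle$. The target $Y$ is a centred square integrable variable, usually $Y=X(u)$ with $u\in M$. Its optimal linear reconstruction and the optimal error are
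$$\tilde Y=\sum_j c_je_j,\qquad c_j=\mathbb E(Ye_j),\qquad \sigma^2=\mathbb E(Y-\tilde Y)^2 .$$
The excess error of the reconstruction $\langle v,X_O\rangle$, and the error of truncating the series, are
$$\mathcal E(v)=\mathbb E(\langle v,X_O\rangle-\tilde Y)^2,\qquad B_K=\sum_{j>K}c_j^2 .$$
For an estimate $\hat v$, the quantity $\mathcal E(\hat v)$ is the excess error given the training sample.

Kraus (2015) estimated $\tilde Y$ by ridge regularization, assuming a Hilbert–Schmidt optimal operator. Kneip and Liebl (2020) showed that this assumption is restrictive and proposed a principal component method. Kraus and Stefanucci (2020) showed that the ridge method is asymptotically optimal without the assumption. Ridge reconstruction tuned by generalized cross-validation remains in current use (Šmajserová et al., 2026). These results leave open what it costs to treat reconstruction as if it were a regression problem.

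The available rates do not settle this. Kneip and Liebl (2020) and Ofner and Hörmann (2024) bound the error in estimating a truncated or finite-rank series, but do not determine the size of $B_K$. Regression theory postulates it, typically through $\lambda_j\asymp j^{-a}$ and slope coefficients $O(j^{-b})$ with $a>1$, $b>1/2$. See Cai and Hall (2006), Hall and Horowitz (2007), Crambes et al. (2009) and Hucker and Wahl (2022) for conditions of this kind. They give $B_K=O(K^{-s})$ with $s>1$, and prediction rates faster than $n^{-1/2}$. The accompanying lower bounds concern the worst slope in a class.

In reconstruction the slope is not a free parameter, because the process determines it. For fractional Brownian motion, Chigansky and Kleptsyna (2018) obtained exact spectral asymptotics, which exhibit boundary layers at the endpoints. We know of no lower bound that applies to an arbitrary process.

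We show that one exists. For every Gaussian process and complete training curves, ridge and principal component methods attain a given square-summable rate only for observation sets that together account for none of the decrease of $\sigma^2$ as $O$ grows. The threshold is exact. The cause is a distribution-free fact: outside such an exceptional family, $B_K$ is not bounded by a given summable nonincreasing sequence. In particular, the regression conditions above fail there.

Section 2 proves these results. Section 3 gives a method with a nearly parametric rate for a nonparametric class containing the Matérn processes, and Section 4 works out examples.

## 2 Main result

In this section the training curves $X_1,\dots,X_n$ and their targets $Y_i$ are fully observed. Let $\hat\lambda_k,\hat\varphi_k$ be the positive eigenvalues, in decreasing order, and the eigenfunctions of $n^{-1}\sum_iX_{iO}\otimes X_{iO}$, and put $\hat r=n^{-1}\sum_iY_iX_{iO}$. A *spectral reconstruction* is $\langle\hat v_f,X_O\rangle$, where
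$$\hat v_f=\sum_kf_k\hat\lambda_k^{-1}\langle\hat r,\hat\varphi_k\rangle\hat\varphi_k,\qquad 1\ge f_1\ge f_2\ge\dots\ge0 .\tag{1}$$
Ridge regularization is $f_k=\hat\lambda_k/(\hat\lambda_k+\alpha)$, and the principal component method is $f_k=1_{[k\le K]}$. Iterated ridge regularization and early stopped gradient flow are also of this form. Put
$$L_n=\inf_f\mathcal E(\hat v_f).$$
The infimum is taken separately for each sample. Thus $L_n$ bounds from below the excess error of every method (1) under every tuning rule, including cross-validation.

Let $(O_\theta)_{\theta\in\Theta}$ be an increasing family of observation sets indexed by an interval, for example $O_\theta=[0,\theta]$ or the complement of a shrinking gap. The target stays fixed, and we write $\sigma^2(\theta)$, $B_K(\theta)$, $L_n(\theta)$. Call $E\subseteq\Theta$ *negligible* if
$$\{\sigma^2(\theta):\theta\in E\}\ \text{ has Lebesgue measure zero.}$$
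If $\sigma^2$ is continuous and not constant, then $\Theta$ is not negligible. If $\sigma^2$ has a continuous negative derivative, the negligible sets are exactly the Lebesgue null sets.

**Theorem 1.** *Let $r_n>0$ be nonincreasing with limit zero, let $Y=X(u)$, and let the training curves be complete.*

*(i) If $\sum_nr_n^2<\infty$, then for every Gaussian $X$, every $u$ and every increasing family $(O_\theta)$, the set $\{\theta:L_n(\theta)=O_P(r_n)\}$ is negligible.*

*(ii) If $\sum_nr_n^2=\infty$ and $nr_n$ is nondecreasing, there is a Gaussian $X$ on $[0,3]$ with the following properties for $u=3$ and $O_\theta=[0,\theta]$, $0<\theta<2$. The function $\sigma^2$ is continuous and not constant. For every $\theta$ outside a negligible set, ridge reconstruction with suitable deterministic parameters $\alpha_n(\theta)$ has excess error $O_P(r_n)$.*

For example, the rate $(n\log n)^{-1/2}$ can occur on a non-negligible set, whereas $n^{-1/2}(\log n)^{-1/2-\varepsilon}$ cannot. Part (i) combines two results, the first of which involves only second moments.

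**Theorem 2.** *Let $X$ and $Y$ be as in Section 1, not necessarily Gaussian, and let $(O_\theta)$ be increasing. If $g_K>0$ is nonincreasing and $\sum_Kg_K<\infty$, then $\{\theta:B_K(\theta)=O(g_K)\}$ is negligible, for any choice of the eigenfunctions.*

*Proof.* On the space of square integrable random variables define
$$T_\theta\xi=\int_{O_\theta}\mathbb E\{\xi X(t)\}X(t)\,dt .$$
These nonnegative operators increase with $\theta$ and have trace at most $\tau=\mathbb E\|X\|^2$. Their positive eigenvalues are $\lambda_j(\theta)$, with eigenvectors $e_j(\theta)$. Let $P_\theta$ be the projection on the closure of the range of $T_\theta$, and put $F(\theta)=\|P_\theta Y\|^2=\mathbb EY^2-\sigma^2(\theta)$.

The ranges are nested, so the $\theta$ at which $T_\theta$ has finite rank give only countably many values of $F$. By a countable union over multiples of $g$, it suffices to show that $F(E)$ is null, where
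$$E=\{\theta:\ T_\theta\text{ has infinite rank and }B_K(\theta)\le g_K\text{ for all }K\ge1\}.$$

*Step 1: increments of the ridge approximation.* For $\alpha>0$ put $Q_\theta=T_\theta(T_\theta+\alpha)^{-1}$ and $F_\alpha(\theta)=\langle Y,Q_\theta Y\rangle$. Then $Q_\theta$ increases with $\theta$, and $F_\alpha\uparrow F$ as $\alpha\downarrow0$. Let $p_0=\mathbb EY^2$ and $p_l=2^lg_{2^{l-1}}$ for $l\ge1$, so that $\sum_lp_l<\infty$. Define
$$m_l(\theta)=2^{-l}\sum_{j\le2^l}\frac{\lambda_j(\theta)}{\lambda_j(\theta)+\alpha},\qquad\omega(m)=\int_0^m\frac{dx}{\sqrt{x(1-x)}},$$
$$S_\alpha(\theta)=\sum_{l\ge0}\sqrt{m_l(1-m_l)},\qquad\Omega_\alpha(\theta)=\sum_{l\ge0}p_l\,\omega(m_l).$$
The function $\Omega_\alpha$ is nondecreasing and bounded by $\pi\sum_lp_l$. It tends to this bound as $\alpha\to0$ wherever $T_\theta$ has infinite rank.

Let $\theta\in E$, $\theta'\ge\theta$, $\alpha\le\lambda_1(\theta)$ and $D=Q_{\theta'}-Q_\theta$, so that $0\le D\le I$. We claim that
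$$F_\alpha(\theta')-F_\alpha(\theta)\le4S_\alpha(\theta)\{\Omega_\alpha(\theta')-\Omega_\alpha(\theta)\}+2\|D\|_\infty\{F(\theta')-F(\theta)\}.\tag{2}$$
Write $m_l,m_l'$ for the values at $\theta,\theta'$. In the eigenbasis at $\theta$, let $Y_l=\sum_{2^{l-1}<j\le2^l}c_je_j$, so that $\|Y_l\|^2\le2^{-l}p_l$. Ky Fan's maximum principle, applied to $Q_{\theta'}$, gives
$$\sum_{j\le2^l}\langle e_j,De_j\rangle\le2^l(m_l'-m_l).$$
The compression of $D$ to the span of $e_1,\dots,e_{2^l}$ has norm at most $1$ and at most its trace. Also $m_l\ge2^{-l-1}$, because $\alpha\le\lambda_1(\theta)$. Hence
$$\|D^{1/2}Y_l\|^2\le p_l\min(2m_l,\,m_l'-m_l)\le p_l\sqrt{3m_l(1-m_l)}\,\{\omega(m_l')-\omega(m_l)\}.$$
The last inequality holds because $x(1-x)\le3m_l(1-m_l)$ for $m_l\le x\le\min(3m_l,m_l')$. The triangle and Cauchy–Schwarz inequalities now give
$$\|D^{1/2}P_\theta Y\|^2\le\sqrt3\,S_\alpha(\theta)\{\Omega_\alpha(\theta')-\Omega_\alpha(\theta)\}.$$
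The left side of (2) equals $\|D^{1/2}P_{\theta'}Y\|^2$, and $\|P_{\theta'}Y-P_\theta Y\|^2=F(\theta')-F(\theta)$. This proves (2).

*Step 2: $S_\alpha$ is bounded on average.* We show that, whenever $T_\theta$ has infinite rank,
$$\int_0^LS_{e^{-x}}(\theta)\,dx\le C_0L\qquad(L\ge1),\tag{3}$$
where $C_0$ depends only on $\tau$. Let $\alpha=e^{-x}$ and $x_k=-\log\lambda_{2^k}(\theta)$. This sequence is nondecreasing, and $e^{-x_k}\le\tau2^{-k}$. We have
$$1-m_l\le\min(1,e^{x_l-x}),\qquad m_l\le\sum_{k=0}^l2^{k-l}\min(1,e^{x-x_k}).$$
Writing $l=k+d$, we obtain
$$S_{e^{-x}}(\theta)\le\sum_{d\ge0}2^{-d/2}\sum_{k\ge0}\exp\{-\tfrac12\operatorname{dist}(x,[x_k,x_{k+d}])\}.$$
The integral of one exponential over $[0,L]$ is at most the length of $[x_k,x_{k+d}]\cap[0,L]$ plus $4\min\{1,(\tau e^L2^{-k})^{1/2}\}$. Summed over $k$, the first terms give at most $dL$ and the second at most $CL$. Summation over $d$ proves (3).

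*Step 3: conclusion.* Suppose that $F(E)$ has positive outer measure. By the density theorem there are $\theta_-<\theta_+$ in $E$ such that $J=[F(\theta_-),F(\theta_+)]$ has length $\ell>0$ and $F(E)\cap J$ has outer measure at least $0.9\ell$. For $y\in F(E)\cap J$ choose $\theta(y)\in E$ with $F(\theta(y))=y$, taking $\theta_\pm$ at the endpoints. This map is increasing, and we extend it to a nondecreasing map from $J$ to $[\theta_-,\theta_+]$.

Each $\lambda_j(\theta(y))$ is monotone in $y$, hence measurable. By (3) and Fubini's theorem there are arbitrarily small $\alpha$ with $\int_JS_\alpha(\theta(y))\,dy\le2C_0\ell$. Fix one with $\alpha\le\lambda_1(\theta_-)$. By Markov's inequality, the set
$$G=\{y\in F(E)\cap J:S_\alpha(\theta(y))\le20C_0\}$$
has outer measure at least $0.8\ell$.

Partition $J$ into cells of equal length $\delta$ and pick one point of $G$ in every cell that meets $G$. Call these points $y_1<\dots<y_m$, and let $y_0,y_{m+1}$ be the endpoints of $J$. The remaining cells have total length at most $0.2\ell$. Therefore $y_{i+1}-y_i\le2\delta+\ell_i$, where $\ell_i\ge0$ and $\sum_{i=0}^m\ell_i\le0.2\ell$.

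Apply (2) to $\theta(y_i),\theta(y_{i+1})$ for $i=1,\dots,m$. The corresponding operators satisfy $\|D_i\|_\infty\le1$ and $\sum_i\|D_i\|_\infty\le\operatorname{tr}Q_{\theta_+}\le\tau/\alpha$. Since $F_\alpha(\theta(y_1))\le y_1$, summation gives
$$F_\alpha(\theta_+)-F(\theta_-)\le80C_0\{\Omega_\alpha(\theta_+)-\Omega_\alpha(\theta_-)\}+0.4\ell+2\delta+4\delta\tau/\alpha .$$
Let $\delta\to0$, and then let $\alpha\to0$ through the admissible values. We obtain $\ell\le0.4\ell$, a contradiction. $\square$

The second result is a finite-sample bound with absolute constants. For fixed designs, related comparisons of ordered smoothers go back to Kneip (1994) and Dhillon et al. (2013). The treatment of the spectral tail as an extra ridge term in Step 1 follows an idea of Bartlett et al. (2020).

**Proposition 1.** *There are absolute constants $c>0$ and $n_0$ such that, if $(X_O,Y)$ is Gaussian and $\mathscr R_{OO}$ has infinite rank, then for $n\ge n_0$ and $10\le K\le n$,*
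$$P\{L_n\ge c\min(B_K,\sigma^2K/n)\}\ge c .$$

*Proof.* Let $z_j\in\mathbb R^n$ contain the $j$th standardized scores of the training curves, and let $Z$ have columns $z_j$. The response vector is $\mathbf y=\mathbf m+\sigma\boldsymbol\epsilon$, where $\mathbf m=\sum_jc_jz_j$ and $\boldsymbol\epsilon,z_1,z_2,\dots$ are independent standard normal vectors. The Gram matrix $G=\sum_j\lambda_jz_jz_j^\top$ almost surely has distinct positive eigenvalues $\ell_k=n\hat\lambda_k$, with unit eigenvectors $\mathbf u_k$. For $\mathbf a\in\mathbb R^n$ put
$$\mathcal E_{\mathbf a}=\mathcal E\Big(\sum_ia_iX_{iO}\Big)=\sum_j(\lambda_jz_j^\top\mathbf a-c_j)^2 .$$
The estimate (1) corresponds to $\mathbf a=\sum_kf_k\ell_k^{-1}(\mathbf u_k^\top\mathbf y)\mathbf u_k$.

*Step 1: reduction to an in-sample error.* For a fixed nonnegative trace class operator $S$ on $\ell^2$, with probability at least $1-2e^{-n}$,
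$$\|ZSZ^\top-(\operatorname{tr}S)I\|_\infty\le16\,(n\|S\|_\infty+\sqrt n\,\|S\|_{\rm HS}).\tag{4}$$
Indeed, the quadratic form at a fixed unit vector deviates from $\operatorname{tr}S$ by more than $2\sqrt x\|S\|_{\rm HS}+2x\|S\|_\infty$ with probability at most $2e^{-x}$ (Laurent and Massart, 2000, Lemma 1). Take $x=4n$ and a $1/4$-net of the sphere with at most $9^n$ points.

Put $J=10^4n$, $d_j=\min(\lambda_j,\lambda_J)$, $D=\operatorname{diag}(d_j)$ and $s^2=\sum_jd_j^2\ge J\lambda_J^2$. Let $c'=(c_jd_j/\lambda_j)_j$, and let $\Pi$ project on its orthogonal complement. Both $D^2$ and $D\Pi D$ have trace between $s^2(1-1/J)$ and $s^2$, operator norm at most $s^2/J$, and Hilbert–Schmidt norm at most $s^2/\sqrt J$. On the corresponding events (4), for all $\mathbf a$,
$$\mathcal E_{\mathbf a}^{1/2}\ge\|DZ^\top\mathbf a-c'\|\ge\|\Pi DZ^\top\mathbf a\|\ge s\|\mathbf a\|/2,$$
$$B_J^{1/2}\le\|c'\|\le\mathcal E_{\mathbf a}^{1/2}+2s\|\mathbf a\|\le5\,\mathcal E_{\mathbf a}^{1/2}.$$

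Let $\gamma$ be the smallest eigenvalue of $G'=\sum_{j>J}\lambda_jz_jz_j^\top$. Two more applications of (4) give $\|G'-\gamma I\|_\infty\le C\sqrt n\,s$ and $\|\sum_{j\le J}z_jz_j^\top\|_\infty\le Cn$. Also $\|\sum_{j>J}c_jz_j\|^2\le5nB_J$ with probability at least $1-e^{-n}$. Now
$$(G-\gamma I)\mathbf a-\mathbf m=\sum_{j\le J}(\lambda_jz_j^\top\mathbf a-c_j)z_j+(G'-\gamma I)\mathbf a-\sum_{j>J}c_jz_j,$$
and each of the three terms has squared norm at most $Cn\mathcal E_{\mathbf a}$.

Put $\mu_k=\mathbf u_k^\top\mathbf m$, $\xi_k=\mathbf u_k^\top\boldsymbol\epsilon$ and $f_k'=f_k(1-\gamma/\ell_k)$. Since $0\le\gamma\le\ell_n$, the sequence $f'$ is again nonincreasing with values in $[0,1]$. With probability at least $1-9e^{-n}$, simultaneously for all $f$,
$$Cn\,\mathcal E(\hat v_f)\ge\sum_{k=1}^n\{f_k'\sigma\xi_k-(1-f_k')\mu_k\}^2 .\tag{5}$$

*Step 2: the leading empirical components miss the tail.* Let $k_0=\lfloor K/10\rfloor$, and let $U$ project on the span of $\mathbf u_1,\dots,\mathbf u_{k_0}$. We claim that $w_j=\mathbb E\|Uz_j\|^2$ is nonincreasing in $j$. If $\lambda_i=\lambda_j$, then $w_i=w_j$ by symmetry. Otherwise let $G^*$ be $G$ with $z_i$ and $z_j$ exchanged. It has the same law as $G$, so Ky Fan's principle gives
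$$(\lambda_i-\lambda_j)(w_i-w_j)=\mathbb E\operatorname{tr}(UG)-\mathbb E\operatorname{tr}(UG^*)\ge0 .$$

The operator norm of an $n\times K$ standard normal matrix has mean at most $\sqrt n+\sqrt K$ and variance at most $1$. Hence $\sum_{j\le K}w_j\le5nk_0$, and $w_j\le n/2$ for $j>K$. The variable $V=\sum_{j>K}c_j^2\|(I-U)z_j\|^2$ thus has $\mathbb EV\ge nB_K/2$ and $\mathbb EV^2\le3n^2B_K^2$. By the Paley–Zygmund inequality, $P(V\ge nB_K/4)\ge1/48$.

Multiply the $z_j$ by independent random signs. This changes neither their law nor $G$, $U$, $V$. With respect to the signs, $\|(I-U)\mathbf m\|^2$ has mean at least $V$ and second moment at most three times its squared mean. A second use of the Paley–Zygmund inequality gives
$$P\Big(\sum_{k>k_0}\mu_k^2\ge nB_K/8\Big)\ge1/576 .\tag{6}$$

*Step 3: no filter avoids both errors.* Given $Z$, the $\xi_k$ are independent standard normal. Call $k$ adverse if $\xi_k\operatorname{sign}(\mu_k)\le-1$, where $\operatorname{sign}0=1$. These events are conditionally independent and have probability above $0.15$. For adverse $k$, the $k$th term of (5) is at least $\{f_k'\sigma+(1-f_k')|\mu_k|\}^2$. Distinguishing the cases $f'_{k_0}\ge1/2$ and $f'_{k_0}<1/2$, we see that the sum in (5) is at least
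$$\frac14\min\Big(\sum_{k\le k_0,\ k\text{ adverse}}\sigma^2,\ \sum_{k>k_0,\ k\text{ adverse}}\mu_k^2\Big).$$

A variable in $[0,1]$ with mean at least $0.15$ exceeds $0.05$ with probability at least $0.1$. The two sums are conditionally independent. So the last display is at least $\min(\sigma^2k_0,\sum_{k>k_0}\mu_k^2)/80$ with conditional probability at least $0.01$. Together with (5) and (6), this proves the assertion. $\square$

*Proof of Theorem 1.* (i) Replacing $r_n$ by $\max(r_n,n^{-2/3})$, we may assume that $nr_n\to\infty$. For a positive integer $A$ put $K_i=\lceil A2^ir_{2^i}\rceil$, $i\ge0$. Let $g_K^A=r_{2^i}$, where $i$ is the largest index with $K_i\le K$, and $g_K^A=r_1$ if there is none. This sequence is nonincreasing, and
$$\sum_Kg^A_K\le K_0r_1+\sum_iK_{i+1}r_{2^i}<\infty,$$
because $\sum_i2^ir_{2^i}^2<\infty$.

The $\theta$ with finite rank or with $\sigma^2(\theta)=0$ form a negligible set. At any other $\theta$ with $L_n(\theta)=O_P(r_n)$, Proposition 1 gives a constant $C_\theta$ such that
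$$\min\{B_K(\theta),\sigma^2(\theta)K/n\}\le C_\theta r_n$$
for all large $n$ and $10\le K\le n$. Take $A>C_\theta/\sigma^2(\theta)$, $n=2^i$ and $K=K_i$. Then $B_{K_i}(\theta)\le C_\theta r_{2^i}$ for large $i$, so $B_K(\theta)=O(g_K^A)$. Theorem 2 and a union over $A$ prove (i).

(ii) We may assume $r_1\le1$, and necessarily $nr_n\to\infty$. Put $n(K)=\max\{n:nr_n\le K\}$ and $g_K=r_{n(K)}$, so that $1\ge g_K\downarrow0$. Since $2^l<\{n(2^l)+1\}g_{2^l}$,
$$\sum_{n(2^l)<n\le n(2^{l+1})}r_n^2\le\sum_{n>n(2^l)}\frac{4^{l+1}}{n^2}\le8\cdot2^lg_{2^l}.$$
Hence $\sum_Kg_K=\infty$.

We place points in $(0,1]$ in successive sweeps. If the earlier sweeps contain $m_s$ points, sweep $s$ consists of those sums $g_{m_s+1}+\dots+g_{m_s+k}$, $k\ge1$, that do not exceed $1$. Each sweep is finite and nonempty, and their union is dense. List the points as $t_1,t_2,\dots$, sweep by sweep and *from right to left* within each sweep.

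Insert into $[0,1]$ an open interval $J_i$ of length $2^{-i}$ at the position $t_i$, in the order of the indices when positions coincide. This produces $[0,2]$. The Lebesgue measure $x(\theta)$ of $[0,\theta]\setminus\bigcup_iJ_i$ is continuous in $\theta$ and equals $t_i$ on $J_i$. Let $\psi_i$ be continuous with support in $J_i$ and $\|\psi_i\|=1$. Choose $w_i>0$ recursively so that $w_i\sup|\psi_i|\le2^{-i}$ and $w_{i+1}^2\le\alpha^{(i)}/2$, where $\alpha^{(i)}=w_i^2g_{m_{s+1}}$ for $i$ in sweep $s$. Then $\sum_{k>i}w_k^2\le\alpha^{(i)}$. With a Brownian motion $W$, set
$$X(t)=\sum_iw_i\psi_i(t)W(t_i)+(t-2)_+W(1),\qquad0\le t\le3 .$$
This is a continuous Gaussian process. For $Y=X(3)$ we have $\tilde Y=W(x(\theta))$ and $\sigma^2(\theta)=1-x(\theta)$.

Excluding a negligible set, suppose that $x=x(\theta)\notin\{0,t_1,t_2,\dots\}$. Given $K$, let $s$ be the first sweep by whose end at least $K$ points lie below $x$. Let $t_i$ be the largest point of that sweep below $x$, say its $k$th from the left. Then $K\le m_s+k\le m_{s+1}$, so $x-t_i\le g_{m_s+k+1}\le g_K$. For $v=\psi_i/w_i$ and $\alpha=\alpha^{(i)}$ this gives
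$$\mathcal E(v)+\alpha\|v\|^2\le2g_K .$$

By the ordering within sweeps, at most $K$ of $t_1,\dots,t_i$ lie below $x$. Thus $T_\theta=\sum_{t_j<x}w_j^2W(t_j)\otimes W(t_j)$ is the sum of an operator of rank at most $K$ and a nonnegative operator of trace at most $\alpha$. It follows that $\sum_j\lambda_j/(\lambda_j+\alpha)\le K+1$.

Take $K=\lceil nr_n\rceil$, for which $g_K\le r_n$ and $K=o(n)$. Lemma 1 below, whose proof is independent of this section, shows that the ridge excess error is $O_P(g_K+K/n)=O_P(r_n)$. $\square$

Kneip and Liebl (2020) shift the reconstructed curve so that it joins the last observed value, and Kraus and Stefanucci (2020) note that the ridge method can be shifted too. For $O_\theta=[\theta_0,\theta]$, the shifted reconstruction is $X(\theta)$ plus the spectral reconstruction of $X(u)-X(\theta)$. For smooth processes this does not remove the limit.

**Corollary 1.** *Let $O_\theta=[\theta_0,\theta]$, and let $X$ be Gaussian with $\mathbb E\{X(s)-X(t)\}^2\le C(s-t)^2$. Then Theorem 1(i) also holds for shifted spectral reconstructions.*

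*Proof.* The root mean square distance $h_K(t)$ from $X(t)$ to the span of $e_1,\dots,e_K$ is Lipschitz in $t$, uniformly in $K$. Comparison with step functions on $K$ equal cells gives $\int_{O_\theta}h_K^2=\sum_{j>K}\lambda_j=O(K^{-2})$. Hence $h_K(\theta)^2=O(K^{-4/3})$.

The target $X(u)-X(\theta)$ has the same optimal error as $X(u)$. Discard the same negligible set as in the proof of Theorem 1(i). If the shifted method attains $r_n$ at $\theta$, that proof shows that the truncation error of this target is $O(g_K^A)$ for some $A$. The truncation error of $X(u)$ is then $O(g_K^A+K^{-4/3})$, and Theorem 2 applies. $\square$

The proof of Theorem 1(i) works equally for $Y=\langle\phi,X\rangle$. It therefore also bounds the $L^2(M)$ excess error from below when one filter is used for the whole missing part. The theorem says that the rate fails along a subsequence of sample sizes, and its exceptional set may depend on $(r_n)$. We make no lower-bound claim for estimators built from incomplete training curves.

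## 3 Reconstruction at a nearly parametric rate

For $H>0$ let $\kappa_H(x)=|x|^{2H}$ if $H$ is not an integer, and $\kappa_H(x)=x^{2H}\log|x|$ otherwise. Write $\|v\|_\rho^2=\operatorname{var}\langle v,X\rangle$ and $\|v\|_{-\nu}^2=\int|\mathcal Fv(\omega)|^2(1+\omega^2)^{-\nu}d\omega$, where $\mathcal F$ is the Fourier transform and $v$ is extended by zero. We consider covariances that satisfy
$$\rho(s,t)=b(s,t)+\sum_{i=1}^ma_i(s,t)\kappa_{H_i}(s-t),\qquad\|v\|_\rho\ge c\|v\|_{-\nu}\quad(v\in L^2(\mathcal I)),\tag{7}$$
where $a_i,b\in C^\infty(\mathcal I^2)$ and $\nu=\min_iH_i+1/2$. None of these quantities is known.

Every Matérn covariance satisfies (7), by the series for the Bessel function and the form of its spectral density. The class is closed under independent sums, multiplication by a nonvanishing smooth function, and smooth diffeomorphic time changes. One may also add any independent process with a smooth covariance.

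The training curves may now be fragments. Their observation sets are independent of the curves, and we condition on them. We assume that there are relatively open intervals $J_1,\dots,J_L$ covering $\mathcal I$ and a $\delta>0$ such that
$$\text{for all }k,l,\text{ at least }\delta n\text{ training curves are observed on }J_k\cup J_l.\tag{8}$$
No curve needs to be observed on all of $O\cup\{u\}$.

Let $(\chi_k)$ be a smooth partition of unity subordinate to the cover. Let $\hat\rho_{kl}(s,t)$ be the average of $X_i(s)X_i(t)$ over the curves observed on $J_k\cup J_l$, and put
$$\hat\rho(s,t)=\sum_{k,l}\chi_k(s)\chi_l(t)\hat\rho_{kl}(s,t).$$
For a closed subspace $V\subseteq L^2(O)$, let $R,\hat R$ be the compressions to $V$ of the operators with kernels $\rho,\hat\rho$. Let $r,\hat r$ be the projections on $V$ of $\rho(u,\cdot),\hat\rho(u,\cdot)$. Writing $\hat R=\hat R_+-\hat R_-$ for the positive and negative parts, we reconstruct $X(u)$ by $\langle\hat v,X_O\rangle$, where
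$$\hat v=(\hat R_++\alpha)^{-1}\hat r.\tag{9}$$
For complete curves, $L=1$ and $V=L^2(O)$, this is ordinary ridge reconstruction. Put
$$\Delta=\min_{v\in V}\{\mathcal E(v)+\alpha\|v\|^2\},\qquad N=\operatorname{tr}R(R+\alpha)^{-1}.$$

**Lemma 1.** *Let $X$ be Gaussian, let (8) hold, and suppose that $\|\chi_kv\|_\rho\le C_1\|v\|_\rho$ for all $k$ and $v\in V$. There are $c,C$, depending only on $C_1,\delta,L$ and $\sup_t\rho(t,t)$, with the following property. If $N\le cn$, then*
$$\mathbb E\{\mathcal E(\hat v)1_{\mathcal A}\}\le C(\Delta+N/n)$$
*for an event $\mathcal A$ of probability at least $1-Ce^{-cn}$.*

*Proof.* Let $W=(R+\alpha)^{-1/2}$ and $\xi_k=WP_V(\chi_kX_O)$, where $P_V$ projects on $V$. The covariance of $\xi_k$ is at most $C_1^2WRW$, so it has norm at most $C_1^2$ and trace at most $C_1^2N$. The operator $W(\hat R-R)W$ is the sum of the centred empirical cross-covariances of the pairs $(\xi_k,\xi_l)$.

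Koltchinskii and Lounici (2017) prove the following for $m$ independent centred Gaussian elements with covariance $\Sigma$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\hat\Sigma-\Sigma\|_\infty\le C\|\Sigma\|_\infty(\eta^{1/2}+\eta),\qquad\eta=(\operatorname{tr}\Sigma/\|\Sigma\|_\infty+t)/m .$$
Apply this to each pair with $t=cn$. For small $c$, the event $\mathcal A=\{\|W(\hat R-R)W\|_\infty\le1/2\}$ has the stated probability. On $\mathcal A$ we have $\hat R_++\alpha\ge(R+\alpha)/2$ and $\|\hat R_-\|_\infty\le\alpha/2$.

The minimizer $v_\alpha=(R+\alpha)^{-1}r$ satisfies $\|v_\alpha\|_\rho\le C$ and
$$(\hat R_++\alpha)(\hat v-v_\alpha)=\zeta-\hat R_-v_\alpha,\qquad\zeta=\hat r-r-(\hat R-R)v_\alpha .$$
On $\mathcal A$ it follows that $\|\hat v-v_\alpha\|_\rho\le2\|W\zeta\|+\alpha^{1/2}\|v_\alpha\|$. The vector $W\zeta$ is a sum of $L^2$ centred averages of copies of $\xi_k\{\chi_l(u)X(u)-\langle\chi_lv_\alpha,X\rangle\}$. Gaussian fourth moments give $\mathbb E\|W\zeta\|^2\le CN/n$. Finally, $\mathcal E(\hat v)\le2\mathcal E(v_\alpha)+2\|\hat v-v_\alpha\|_\rho^2$. $\square$

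We take $V$ from the $hp$ finite element method (Gui and Babuška, 1986). Identify each component of $O$ affinely with $[-1,1]$ and divide it at the points $\pm(1-2^{-k})$, $k=0,\dots,p-1$. Let $V_p$ consist of the functions that are polynomials of degree less than $p$ on each cell. Its dimension is $2p^2$ per component. *Graded ridge reconstruction* is (9) with $V=V_p$ and $\alpha=2^{-p}$.

**Theorem 3.** *Let $X$ be Gaussian and assume (7) and (8). For $p^2\le cn$, graded ridge reconstruction satisfies*
$$\sup_{u\in M}\mathbb E\,\mathcal E(\hat v)\le C(p^2/n+\epsilon_p),$$
*where $\epsilon_p=O(p^{-k})$ for every $k$. If $a_i,b$ are real analytic on a neighbourhood of $\mathcal I^2$, then $\epsilon_p=O(e^{-cp})$. Thus $p=\lceil n^{\varepsilon/2}\rceil$, $0<\varepsilon<1$, gives the rate $n^{-1+\varepsilon}$. In the analytic case, $p=\lceil A\log n\rceil$ with $A$ large enough gives $(\log n)^2/n$.*

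*Proof.* We show that the population ridge solution has polynomially small bias and lies very close to $V_p$. All constants are uniform in $u$.

*Step 1: changes of variables.* Fix an integer $q>2\nu+2$, and let $\kappa$ be one of the $\kappa_{H_i}$ or the constant $1$. For $a\in C^q(O^2)$ and $v,w\in L^2(O)$,
$$\Big|\iint a(s,t)\kappa(s-t)v(s)w(t)\,ds\,dt\Big|\le C\|a\|_{C^q}\|v\|_{-\nu}\|w\|_{-\nu}.\tag{10}$$
For $a=1$ this holds because a smooth cut-off of $\kappa$ has Fourier transform $O\{(1+|\omega|)^{-2\nu}\}$. In general, extend $a$ to a compactly supported function with comparable $C^q$ norm. Write it as a Fourier integral of $e^{i\xi s+i\eta t}$, and use $\|e^{i\xi\cdot}v\|_{-\nu}\le C(1+|\xi|)^\nu\|v\|_{-\nu}$.

By (7) and (10), $\|v\|_\rho\asymp\|v\|_{-\nu}$ and $\|\chi_kv\|_\rho\le C\|v\|_\rho$. Hence Lemma 1 applies.

If $\Phi:O\to O$ is smooth and close to the identity in $C^1$, then $\Gamma(s,t)=\{\Phi(s)-\Phi(t)\}/(s-t)$ is smooth and positive on $O^2$. Moreover,
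$$\kappa_H\{\Phi(s)-\Phi(t)\}=\Gamma^{2H}\kappa_H(s-t),\tag{11}$$
with the additional smooth term $(s-t)^{2H}\Gamma^{2H}\log\Gamma$ for integer $H$. So $\rho(\Phi(s),\Phi(t))$ has the form in (7) on $O^2$, and its coefficients depend smoothly on any smooth parameters of $\Phi$.

*Step 2: the ridge bias.* We show that for some $\gamma>0$,
$$\min_{v\in L^2(O)}\{\mathcal E(v)+\alpha\|v\|^2\}\le C\alpha^\gamma\qquad(0<\alpha\le1).\tag{12}$$
The argument adapts the variational translation method of Savaré (1998). It suffices to treat small $\alpha$. Put $h=\alpha^{1/(4\nu)}$, $d=\operatorname{dist}(u,O)$ and $d_0=h^{1/(2q+2)}$.

If $d\le d_0$, let $v$ be the uniform density on an interval of length $d_0$ in $O$ that adjoins the endpoint nearest to $u$. Since $\rho$ is Hölder continuous, $\mathcal E(v)\le Cd_0^{\,c}$. Also $\alpha\|v\|^2=\alpha/d_0\le\alpha^{1/2}$.

If $d>d_0$, choose any $v$ with $\mathcal E(v)\le h$, so that $\|v\|_\rho\le C$. On the component of $O$ with midpoint $t_0$ put $\Phi_y(t)=t+h(t_0-t)+hy$. Here $|y|\le y_0$, and $y_0$ is half the length of the shortest component. Then $\Phi_y$ maps $O$ into itself. Define $v_y\in L^2(O)$ by $\langle v_y,f\rangle=\langle v,f\circ\Phi_y\rangle$, so that $v_y=v_0(\cdot-hy)$.

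By (10) and (11), $\|v_y\|_\rho^2=\|v\|_\rho^2+O(h)$. The $C^{q+1}(O)$ norm of $\rho(u,\cdot)$ is at most $Cd^{-q-1}$, so $|\langle v_y-v,\rho(u,\cdot)\rangle|\le Chd^{-q-1}\le Ch^{1/2}$. Hence $\mathcal E(v_y)\le Ch^{1/2}$.

Let $\bar v$ be the average of $v_y$ against a smooth probability density supported in $[-y_0,y_0]$. By convexity, $\mathcal E(\bar v)\le Ch^{1/2}$. As $\bar v$ is a mollification of $v_0$ at scale $h$,
$$\alpha\|\bar v\|^2\le C\alpha h^{-2\nu}\|v_0\|_{-\nu}^2\le C\alpha^{1/2}.$$
This proves (12).

*Step 3: regularity of the ridge solution.* The minimizer in (12) is $\beta=(\mathscr R_{OO}+\alpha)^{-1}\rho(u,\cdot)$. We use a unitary deformation, in the manner of Aguilar and Combes (1971). On each component, identified with $[-1,1]$, put
$$\Psi_z(t)=\frac{t+\tanh z}{1+t\tanh z},\qquad U_zv=(\Psi_z')^{1/2}\,v\circ\Psi_z .$$
For real $z$, the operator $U_z$ is unitary on $L^2(O)$, and $R_z=U_z\mathscr R_{OO}U_z^{-1}$ has kernel $\{\Psi_z'(s)\Psi_z'(t)\}^{1/2}\rho(\Psi_z(s),\Psi_z(t))$. Both $R_z$ and $r_z=U_z\rho(u,\cdot)$ are smooth near $z=0$, and at $z=0$,
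$$|\langle v,\partial_z^kR_zw\rangle|\le M_k\|v\|_\rho\|w\|_\rho,\qquad\|\partial_z^kr_z\|\le M_k,$$
with constants $M_k$ independent of $u$ and $\alpha$.

The first bound follows from Step 1. For the second, write
$$u-\Psi_z(t)=(u-t)\Big\{1-\frac{1-t^2}{u-t}\cdot\frac{\tanh z}{1+t\tanh z}\Big\}.$$
Since $u$ lies outside the component, $1-t^2\le2|u-t|$. So each $\kappa_{H_i}(u-\Psi_z(t))$ extends to a bounded holomorphic function of $z$ on a fixed disc, uniformly in $u$ and $t$. In the analytic case the coefficients in both bounds extend holomorphically as well, with bounded $C^q$ norms. Cauchy's estimates then allow $M_k=C^{k+1}k!$.

Let $\beta_k=\partial_z^kU_z\beta|_{z=0}$ and $|v|_\alpha^2=\|v\|_\rho^2+\alpha\|v\|^2$. Differentiate $(R_z+\alpha)U_z\beta=r_z$ $k$ times at $z=0$, and take the inner product with $\beta_k$. This gives
$$|\beta_k|_\alpha\le M_k\alpha^{-1/2}+\sum_{i=1}^k\binom kiM_i|\beta_{k-i}|_\alpha .$$
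By induction, $\|\beta_k\|\le M_k'/\alpha$, where $M_k'$ is independent of $u,\alpha$ and is at most $C^{k+1}k!$ in the analytic case.

On each component, the isometry $v\mapsto v(\tanh x)/\cosh x$ turns $U_z$ into translation by $z$. Hence $\phi(x)=\beta(\tanh x)/\cosh x$ satisfies $\|\phi^{(k)}\|_{L^2(\mathbb R)}\le CM_k'/\alpha$. By Sobolev's inequality, all derivatives of $\alpha\phi$ are bounded uniformly in $u$ and $\alpha$. In the analytic case, $\alpha\phi$ is uniformly bounded and holomorphic on a fixed strip.

*Step 4: approximation and conclusion.* Up to reflection, a cell of $V_p$ that does not contain an endpoint is $\{1-\ell y:1\le y\le2\}$ with $\ell\le1/2$. On it,
$$\alpha\ell^{1/2}\beta(1-\ell y)=\{y(2-\ell y)\}^{-1/2}\,\alpha\phi\Big(\frac12\log\frac{2-\ell y}{\ell y}\Big).$$
As a function of $y$, the right side has derivatives of each order bounded uniformly in $\ell,u,\alpha$. In the analytic case it is uniformly bounded and holomorphic on a fixed neighbourhood of $[1,2]$. By the theorems of Jackson and Bernstein, polynomials of degree less than $p$ approximate it uniformly within $O(p^{-k})$ for every $k$, and within $O(e^{-cp})$ in the analytic case.

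On the end cells, which have length $2^{1-p}$, we approximate $\beta$ by zero. There we use $\alpha|\beta|=|\rho(u,\cdot)-\mathscr R_{OO}\beta|\le C$, which holds because $\|\beta\|_\rho\le C$.

Summing over the $O(p)$ cells, we find that the $L^2$ distance from $\beta$ to $V_p$ is at most $\eta_p/\alpha$. Here $\eta_p$ decays faster than every power of $p$, and exponentially in the analytic case. We may take $\eta_p\ge2^{-p}$. Using (12) with $\alpha=\min(1,\eta_p^{1/2})\ge2^{-p}$ gives
$$\min_{v\in V_p}\{\mathcal E(v)+2^{-p}\|v\|^2\}\le C\epsilon_p,\qquad\epsilon_p=\eta_p^{\gamma/2}+\eta_p .$$

Now apply Lemma 1 with $N\le\dim V_p\le Cp^2$. Since $\|\hat v\|\le2^p\|\hat r\|$ and $\mathbb E\|\hat r\|^4\le C$, the complement of $\mathcal A$ contributes at most $C4^pe^{-cn}=O(1/n)$ to the expectation. $\square$

The method does not estimate the exponents $H_i$ and uses no derivatives of the curves. It does require noise-free observation at fine scales near the endpoints of $O$. Discretization and measurement error are not treated here.

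## 4 Illustration

We illustrate the results by calculation in three cases, with $Y=X(u)$ and $\theta<u$.

**Case 1.** Let $X$ be Brownian motion and $O=[0,\theta]$, as in the third simulation model of Kraus and Stefanucci (2020), and let the training curves be complete. Then $\tilde Y=X(\theta)$, $\sigma^2=u-\theta$, and
$$\lambda_j=\frac{\theta^2}{\pi^2(j-1/2)^2},\qquad c_j^2=\frac{2\theta}{\pi^2(j-1/2)^2}.$$
Thus $B_K\asymp1/K$. Proposition 1 with $K=\lceil n^{1/2}\rceil$ gives $\mathbb EL_n\ge cn^{-1/2}$ for every $\theta\in(0,u)$ and all large $n$.

For ordinary ridge reconstruction, $\Delta\asymp\alpha^{1/2}$ and $N\asymp\alpha^{-1/2}$. By Lemma 1, the choice $\alpha=1/n$ attains $O_P(n^{-1/2})$. For graded ridge reconstruction, the uniform density on a final interval of length of order $2^{-p/2}$ gives $\Delta\le C2^{-p/2}$. With $p=\lceil2\log_2n\rceil$, the excess error is $O_P\{(\log n)^2/n\}$.

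**Case 2.** Let $X$ be any Gaussian process satisfying (7), and let $O_\theta=[\theta_0,\theta]$. The contraction $\Phi_0$ in Step 2 of the proof of Theorem 3 maps $O_\theta$ into $O_{\theta'}$, where $\theta'=\theta-h(\theta-\theta_0)/2$. The bounds there give $\sigma^2(\theta')\le\sigma^2(\theta)+Ch$, locally uniformly in $\theta\in(\theta_0,u)$. So $\sigma^2$ is continuous.

Moreover, $\sigma^2(\theta)\to0$ as $\theta\uparrow u$. It is positive for $\theta<u$, as one sees from the lower bound in (7) by testing against a smooth function that equals $1$ near $u$ and vanishes on $O_\theta$. Hence $\sigma^2$ is not constant, and both Theorem 1 and Theorem 3 apply.

Outside a negligible set of $\theta$, no spectral method attains $n^{-1/2-\varepsilon}$, even with complete curves and ideal tuning. At every $\theta$, graded ridge reconstruction attains $n^{-1+\varepsilon}$ from fragments satisfying (8). For Matérn processes with $H>1$, Corollary 1 shows that the endpoint shift does not close this gap.

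**Case 3.** If $X$ has finite rank, then $\sigma^2$ takes finitely many values and all of $\Theta$ is negligible. Theorem 1 then imposes no limit, and for Gaussian curves least squares indeed attains $O_P(1/n)$. The exclusion of negligible sets therefore cannot be dropped.
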